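\documentclass[11pt,reqno,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Attainable Accuracy and Actuator Location for Stochastic Heat Equations with Spatially Inhomogeneous Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Zhong studied the minimum norm controls that steer a stochastic heat equation to within any prescribed distance of zero, for a noise coefficient independent of the space variable. We ask which distances remain attainable when this coefficient is perturbed by a field of size $\delta\le1$. Consider a measurable actuator of prescribed volume in a bounded $C^2$ domain of $\R^d$, and let $r>0$ be the radius of the largest ball in the domain that it essentially misses. For small $r\delta$, we prove that the least attainable mean square error at time $T$, in the worst case over perturbations and unit initial states, is
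\[
\exp\Big(-\Theta\Big(\frac{T}{r^2}\log^2\frac1{r\delta}\Big)\Big).
\]
The upper bound requires no thickness of the actuator. The lower bound is realized, for all actuators at once, by the multiples of one deterministic function that is smooth in space and measurable in time. As an application, we find the optimal value of the location problem for a large number of cubes, up to constants in the exponent, for continuous initial states that are nonzero on a set of larger volume than the actuator.
\end{abstract}

\section{Introduction}

Throughout, $w$ is a standard scalar Wiener process on a complete probability space $(\Omega,\cF,\mathbb P)$, $\{\cF_t\}$ is its augmented natural filtration, and $T>0$ is fixed. For a Hilbert space $H$, we write $L^2_\cF(0,T;H)$ for the square integrable progressively measurable processes with values in $H$.

The set $D\subset\R^d$ is bounded, open and connected, with $C^2$ boundary. The inner product and norm of $L^2(D)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, the Dirichlet Laplacian is $\Delta$, and $B(x,r)$ is an open ball. For a fixed $\alpha\in(0,1)$, the actuators are the members of
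\[
\cW=\{G\subseteq D\mid G\text{ is measurable and }|G|=\alpha|D|\}.
\]

Fix a bounded progressively measurable real process $a$. For $0<\delta\le1$, let $\cN_\delta$ be the set of progressively measurable real fields $b(t,x)$ with $|b|\le\delta$. We study
\begin{equation}\label{eq:main}
\begin{cases}
dy=\Delta y\,dt+\chi_Gu\,dt+\big(a(t)+b(t,x)\big)y\,dw(t),\quad t\in(0,T),\\
y(0)=y_0\in L^2(D),
\end{cases}
\end{equation}
with $b\in\cN_\delta$ and $u\in L^2_\cF(0,T;L^2(D))$.

For $b=0$, this is the system for which Yang and Zhong \cite{YZ18} consider the minimum norm control problem
\[
N_\e(G)=\inf\big\{\E\|u\|^2_{L^2((0,T)\times D)}\mid \E\|y(T)\|^2\le\e\big\}
\]
and the minimization of $N_\e$ over $\cW$. Their starting point \cite[Theorem 1.1]{YZ18} is that admissible controls exist for every $\e>0$ and every $G$ of positive measure. In other words, the \emph{attainable accuracy}
\[
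\e_*(G,b,y_0)=\inf_u\E\|y(T)\|^2=\inf\{\e>0\mid N_\e(G)<\infty\}
\]
is zero when $b=0$. Our first result shows how far this extends to $b\neq0$.

A \emph{hole} of $G$ is a ball $B\subseteq D$ with $|B\cap G|=0$. Let $r(G)$ be the largest radius of a hole, with $r(G)=0$ if there is none. Put
\[
\Lambda(r,\delta)=\frac1{r^2}\log^2\frac1{r\delta}.
\]

\begin{theorem}\label{thm:main}
Let $m\ge0$ be an integer. There is a deterministic Borel function $b_*$ on $[0,\infty)\times D$, depending only on $D$ and $m$, with
\[
b_*(t,\cdot)\in C_c^\infty(D),\qquad \|b_*(t,\cdot)\|_{C^m}\le1\qquad(t\ge0),
\]
and there are constants $c,C>0$ depending only on $D,\alpha,m$, and $\delta_0\in(0,1)$ depending also on $T$ and $\|a\|_\infty$, with the following properties. Let $G\in\cW$, $0<\delta\le1$ and $0<r\delta\le\delta_0$.
\begin{enumerate}
\item[(1)] If $r\ge r(G)$, then for all $b\in\cN_\delta$ and $y_0\in L^2(D)$,
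\[
\e_*(G,b,y_0)\le e^{-cT\Lambda(r,\delta)}\|y_0\|^2.
\]
\item[(2)] If $G$ has a hole of radius $r$ on which $y_0\ge1$, then
\[
\e_*(G,\delta b_*,y_0)\ge e^{-CT\Lambda(r,\delta)}.
\]
\end{enumerate}
In particular, whenever $0<r(G)\delta\le\delta_0$,
\begin{equation}\label{eq:law}
e^{-CT\Lambda(r(G),\delta)}\le\sup_{b\in\cN_\delta}\ \sup_{\|y_0\|\le1}\e_*(G,b,y_0)\le e^{-cT\Lambda(r(G),\delta)}.
\end{equation}
\end{theorem}

Thus one geometric quantity, the radius of the largest hole, governs the worst-case accuracy of an arbitrary measurable actuator. The theorem covers both weak perturbations of a fixed system and perturbations of fixed size with small holes. For a fixed actuator with a hole, the worst-case error tends to zero faster than any power of $\delta$, but it stays positive. If $r(G)=0$, letting $r\to0$ in (1) gives $\e_*=0$.

Control through the drift alone is well understood when $b=0$. L\"u \cite{Lu11} treated open actuators, and Yang and Zhong \cite{YZ16} proved null controllability from measurable ones. For space-dependent coefficients, Tang and Zhang \cite{TZ09} used a second control in the diffusion. Recently, L\"u and Wang \cite{LW26} obtained null controllability with one control for analytic coefficients on the torus, and Liu and Wu \cite{LiuWu26} extended this to measurable sets. See \cite{HP26} for cylindrical noises.

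The closest earlier negative result is due to Huang and Liu \cite{HL26}. They found a smooth time-independent coefficient for which no square integrable control achieves $y(T)=0$. Their theorem does not give a positive lower bound for $\e_*$. We know of no earlier two-sided estimate of $\e_*$ in terms of the actuator. Note also that the constants in estimates of propagation of smallness from measurable sets, such as \cite[Theorems 4 and 5]{AEWZ}, depend on the fraction of a ball that $G$ occupies. In Theorem \ref{thm:main}(1), this fraction may be arbitrarily small in some of the balls of radius $2r$.

Our second result concerns the location of the actuator. Since $\cW$ contains sets without holes, optimizing the accuracy is meaningful only if the complexity of the actuator is limited. Let $\cW_n$ consist of those $G\in\cW$ that are unions of at most $n$ cubes with disjoint interiors. The positions and sizes of the cubes are free.

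\begin{theorem}\label{thm:main2}
Let $b_*$ be as in Theorem \ref{thm:main}, and let $y_0\in C(\overline D)$ satisfy $|\{y_0\ne0\}|>\alpha|D|$. There are $c,C>0$ depending only on $D,\alpha,m,y_0$, and $n_0$ depending also on $T$ and $\|a\|_\infty$, such that for all $n\ge n_0$ and $0<\delta\le1$,
\begin{align*}
\exp\Big(-CTn^{2/d}\log^2\frac n\delta\Big)
&\le\inf_{G\in\cW_n}\e_*(G,\delta b_*,y_0)\\
&\le\inf_{G\in\cW_n}\sup_{b\in\cN_\delta}\e_*(G,b,y_0)
\le\exp\Big(-cTn^{2/d}\log^2\frac n\delta\Big).
\end{align*}
A periodic array of equal cubes satisfies the last bound.
\end{theorem}

One can read this as a zero-sum game between the designer and the noise. Its upper and lower values agree up to constants in the exponent, so knowing the perturbation in advance does not change the order of the designer's guarantee. We do not identify the best constants in either theorem. Nor do we decide whether $b_*$ can be chosen independent of time.

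Section \ref{sec:2} proves the upper bound of Theorem \ref{thm:main} by measuring the order of vanishing of adjoint states at the density points of $G$. Section \ref{sec:3} constructs $b_*$ and proves the lower bound. Theorem \ref{thm:main2} is deduced in Section \ref{sec:4}.

\section{An upper bound for the attainable accuracy}\label{sec:2}

For $\eta\in L^2(\Omega,\cF_T;L^2(D))$, the backward equation
\begin{equation}\label{eq:dual}
dz=-\Delta z\,dt-(a+b)Z\,dt+Z\,dw(t),\qquad z(T)=\eta,
\end{equation}
has a unique solution with $z\in L^2(\Omega;C([0,T];L^2(D)))\cap L^2_\cF(0,T;H_0^1(D))$ and $Z\in L^2_\cF(0,T;L^2(D))$; see \cite{LZ21}. By It\^o's formula,
\[
\E(y(T),\eta)=(y_0,z(0))+\E\int_0^T(\chi_Gu,z)\,dt .
\]
Call $z$ \emph{invisible} if it vanishes a.e.\ on $\Omega\times(0,T)\times G$. By continuity, $z(t)$ then vanishes a.e.\ on $\Omega\times G$ for every $t$. The terminal data of invisible solutions form the orthogonal complement of the states reachable from zero. Hence
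\begin{equation}\label{eq:duality}
\e_*(G,b,y_0)^{1/2}=\sup\{(y_0,z(0))\mid z\text{ is invisible},\ \E\|\eta\|^2\le1\}.
\end{equation}

Let $S(t)=e^{t\Delta}$. Its kernel is nonnegative and at most $K_t(x-x')$, where $K_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. Write $|\xi|_2=(\E\xi^2)^{1/2}$ for random variables, and put
\[
\gamma=1+\|a\|_\infty,\qquad p(t,x)=|z(t,x)|_2,\qquad \mu(t)=\|p(t,\cdot)\|_{L^\infty(D)}.
\]
Let $\E^a_t$ be the conditional expectation given $\cF_t$ under the Girsanov measure for which $dw^a=dw-a\,dt$ is a Wiener differential. Bayes' formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bayes}
|\E_t^a\zeta|_2\le e^{\gamma^2h/2}|\zeta|_2\qquad\text{for }\zeta\in L^2(\Omega,\cF_{t+h}).
\end{equation}

We first compare $z$, at each point and each scale, with a solution of the heat equation.

\begin{lemma}\label{lem:point}
For $t<T$, the map $x\mapsto z(t,x)$ has a bounded continuous version from $D$ to $L^2(\Omega)$. For $0\le t<t+h\le T$, everywhere in $D$,
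\begin{align}
p(t)^2&\le e^{2\gamma^2h}S(h)[p(t+h)^2],\label{eq:sub}\\
\big|z(t)-\E^a_tS(h)z(t+h)\big|_2^2&\le2\delta^2h\,e^{3\gamma^2h}S(h)[p(t+h)^2].\label{eq:approx}
\end{align}
In particular,
\begin{equation}\label{eq:mu}
\mu(t)\le e^{\gamma^2h}\mu(t+h),\qquad \mu(t)^2\le e^{2\gamma^2T}(4\pi(T-t))^{-d/2}\,\E\|\eta\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $0\le\phi\in C_c^\infty(D)$ and put $\phi_s=e^{2\gamma^2(s-t)}S(s-t)\phi$. Since $\partial D$ is $C^2$, the functions $\nabla\phi_s$, $\Delta\phi_s$ and $\partial_s\phi_s$ are bounded. It\^o's formula gives
\[
\Big[\E\int_D\phi_sz(s)^2dx\Big]_{s=t}^{s=t+h}
=\E\int_t^{t+h}\!\!\int_D\phi_s\big(2|\nabla z|^2+2\gamma^2z^2-2(a+b)zZ+Z^2\big)dx\,ds .
\]
The last parenthesis is at least $Z^2/2$. As $\phi$ is arbitrary, a.e.\ in $D$ we have
\begin{equation}\label{eq:energy}
p(t)^2+\frac12\int_t^{t+h}S(s-t)\E Z(s)^2\,ds\le e^{2\gamma^2h}S(h)[p(t+h)^2].
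\end{equation}
This gives \eqref{eq:sub} a.e., and hence \eqref{eq:mu}.

Applying $\E_t^a$ to the mild form of \eqref{eq:dual} yields
\[
z(t)-\E_t^aS(h)z(t+h)=\E_t^a\int_t^{t+h}S(s-t)(bZ)(s)\,ds .
\]
We have $|S(s-t)(bZ)|^2\le\delta^2S(s-t)Z^2$ pointwise. So \eqref{eq:approx} follows a.e.\ from \eqref{eq:bayes}, the Cauchy--Schwarz inequality in $s$, and \eqref{eq:energy}.

By \eqref{eq:approx} and \eqref{eq:mu}, the continuous maps $\E_t^aS(h)z(t+h)$ converge uniformly, as $h\to0$, to a version of $z(t)$. For this version both sides of \eqref{eq:sub} and \eqref{eq:approx} are continuous, so the inequalities hold everywhere.
\end{proof}

Next we collect two deterministic estimates. It is essential that their constants grow at most exponentially in a real parameter $k\ge1$. If $\ell=\sqrt{ks}$ and $0\le q\le2k$, then
\begin{equation}\label{eq:moment}
S(s)[(\ell+|\cdot|)^q](x)\le C^k(\ell+|x|)^q,\qquad C=C(d).
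\end{equation}
Indeed, $\ell+|x'|\le(\ell+|x|)e^{|x-x'|/\ell}$ and $\int K_s(x)e^{q|x|/\ell}dx\le2^de^{dq^2/k}$.

We use the harmonic extension of Lebeau and Robbiano \cite{LR95}, Kannai's formula \cite{Ka77}, and the following facts from \cite[Lemmas 3 and 4]{AEWZ}. Here $\cB_r\subset\R^{d+1}$ is the ball of radius $r$ about the origin.
\begin{enumerate}
\item[(H1)] Let $O$ be a Lipschitz domain such that $O\cap\cB_{r_3}$ is star-shaped about $0$. Let $V$ be harmonic there and vanish on $\partial O\cap\cB_{r_3}$. For $0<r_1<r_2<r_3$ and $\theta=\log(r_3/r_2)/\log(r_3/r_1)$,
\[
\|V\|_{L^2(O\cap\cB_{r_2})}\le\|V\|^\theta_{L^2(O\cap\cB_{r_1})}\|V\|^{1-\theta}_{L^2(O\cap\cB_{r_3})}.
\]
\item[(H2)] There are $C>0$ and $\theta\in(0,1)$, depending only on $d$, such that if $V(x,\tau)$ is harmonic in $\cB_{8r}$ and odd in $\tau$, then
\[
\|V\|_{L^2(\cB_r)}\le Cr^{3\theta/2}\|\partial_\tau V(\cdot,0)\|_{L^2(B(0,6r))}^\theta\|V\|_{L^2(\cB_{8r})}^{1-\theta}.
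\]
\end{enumerate}
Fix $R>0$ such that $D$ has interior and exterior tangent balls of radius $R$ at every boundary point.

\begin{lemma}\label{lem:heat}
Let $k\ge1$, $s>0$, $\ell=\sqrt{ks}$ and $B(0,\ell)\subseteq D$. Suppose that $|f(x)|\le(\ell+|x|)^\nu$ on $D$, where $0\le\nu\le k$. Put $v=S(s)f$.
\begin{enumerate}
\item[(1)] Let $v^{[i]}$ be the homogeneous term of degree $i$ in the Taylor series of $v$ at $0$. For $\nu\le\nu'\le k$ and $x\in D$, with $C=C(d)$,
\[
|v^{[i]}(x)|\le C^{k+i}\ell^{\nu-i}|x|^i,\qquad
\Big|v(x)-\sum_{i<\nu'}v^{[i]}(x)\Big|\le C^k\ell^{\nu-\nu'}|x|^{\nu'}.
\]
\item[(2)] Let $\nu=0$, $\ell\le R/128$ and $0<\kappa<1$. There are $C>0$ and $\vartheta\in(0,1)$, depending only on $d$ and $\kappa$, such that
\[
\sup_{D\cap B(0,7\ell)}|v|\le C^k\Big(\sup_{B(0,\kappa\ell)}|v|\Big)^\vartheta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume $\ell=1$ and $s=1/k$. The function $U(\cdot,\tau)=\cosh(\tau\sqrt{-\Delta})S(s)f$ is harmonic in $D\times\R$, even in $\tau$, and zero on $\partial D\times\R$. Extend it by zero. The spectral theorem gives
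\[
U(\cdot,\tau)=\sqrt{\frac k{4\pi}}\int_\R e^{-k(\sigma-i\tau)^2/4}\cos(\sigma\sqrt{-\Delta})f\,d\sigma .
\]
By finite speed of propagation,
\[
\|\cos(\sigma\sqrt{-\Delta})f\|_{L^2(D\cap B(0,16))}\le\|f\|_{L^2(D\cap B(0,16+|\sigma|))}\le C(17+|\sigma|)^{\nu+d/2}.
\]
Integrating against the Gaussian as in \eqref{eq:moment}, and using $e^{k\tau^2/4}\le e^{64k}$ for $|\tau|\le16$, we get
\begin{equation}\label{eq:U}
\|U\|_{L^2(\cB_{16})}\le C^k.
\end{equation}

(1) Interior estimates for harmonic functions in $\cB_1$ give $C_*=C_*(d)\ge1$ such that $|v^{[i]}(x)|\le C^k(C_*|x|)^i$ and the series converges to $v$ for $2C_*|x|\le1$. For these $x$, the remainder is at most $2C^k(C_*|x|)^{\nu'}$. For $2C_*|x|>1$, we use \eqref{eq:moment} to get
\[
|v(x)|\le C^k(3C_*|x|)^{\nu'},\qquad\sum_{i<\nu'}|v^{[i]}(x)|\le2C^k(2C_*|x|)^{\nu'}.
\]
Since $\nu'\le k$, the claim follows.

(2) Now $R\ge128$. Let $x\in\partial D$ with $|x|\le16$, and let $\mathbf n$ be the outer normal at $x$. The balls $B(x+R\mathbf n,R)$ and $B(0,1)$ are disjoint, so
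\[
2R\,x\cdot\mathbf n\ge2R+1-|x|^2>0.
\]
Therefore $(D\times\R)\cap\cB_{16}$ is star-shaped about $0$.

The function $V(x,\tau)=\int_0^\tau U(x,\sigma)d\sigma$ is harmonic in $D\times\R$, odd in $\tau$, and zero on $\partial D\times\R$. It satisfies $\partial_\tau V(\cdot,0)=v$ and a bound of the form \eqref{eq:U}. Apply (H2) with $r=\kappa/8$, and then (H1) with radii $\kappa/8,9,16$. This gives
\[
\|V\|_{L^2(\cB_9)}\le C^k\Big(\sup_{B(0,\kappa)}|v|\Big)^\vartheta .
\]
Finally, $|U|$ is subharmonic in $\R^{d+1}$ and $U=\partial_\tau V$. The mean value inequality and Caccioppoli's inequality give $\sup_{\cB_7}|U|\le C\|U\|_{L^2(\cB_8)}\le C\|V\|_{L^2(\cB_9)}$.
\end{proof}

The following lemma is the main step. A single density point of $G$ forces an invisible solution to be small on a ball of definite size, however small the scale at which the density becomes apparent. The subtraction of Taylor polynomials goes back to Bers \cite{Be55}. The qualitative fact that solutions of elliptic equations vanish to infinite order at density points of their zero sets is in \cite{FG92}.

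\begin{lemma}\label{lem:vanish}
There is $C_0=C_0(d)\ge e$ with the following property. Let $z$ be invisible, let $x_0$ be a density point of $G$, and let $B(x_0,\rho)\subseteq D$. Suppose that $k\ge1$, $h=\rho^2/k\le\gamma^{-2}$ and $\delta\rho\le C_0^{-k}$. Then for $0\le t<T-h$ and $x\in D$,
\[
p(t,x)\le\Big(\frac{C_0|x-x_0|}\rho\Big)^k\mu(t+h).
\]
\end{lemma}

\begin{proof}
Take $x_0=0$. In this proof $C$ depends only on $d$.

\emph{Step 1.} Let $0<s\le h$, $\ell=\sqrt{ks}$, $t+s<T$ and $0\le\nu\le\nu'\le\min\{k,\nu+\frac12\}$. Suppose that $p(t',x)\le M(|x|/\ell)^\nu$ on $[t,t+s]\times D$. We claim that
\begin{equation}\label{eq:step}
p(t,x)\le C^k\big(\mu(t+s)+\delta\sqrt s\,M\big)(|x|/\ell)^{\nu'}\qquad(x\in D).
\end{equation}

Fix an $\cF_t$-measurable $\xi$ with $|\xi|_2=1$, and write $\langle\zeta\rangle=\E[\xi\,\E_t^a\zeta]$. By \eqref{eq:bayes}, $|\langle\zeta\rangle|\le2|\zeta|_2$ for $\cF_{t+s}$-measurable $\zeta$. Put $F=\langle z(t)\rangle=\E[\xi z(t)]$, $s_j=2^{-j}s$ and $\ell_j=\sqrt{ks_j}$. By \eqref{eq:approx}, $S(s_j)\langle z(t+s_j)\rangle\to F$ uniformly. Telescoping and the tower property give
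\[
F=\sum_{j\ge0}S(s_j)f_j,
\]
where $f_0=\langle z(t+s)\rangle$ and
\[
f_j=\big\langle z(t+s_j)-\E^a_{t+s_j}S(s_j)z(t+2s_j)\big\rangle\qquad(j\ge1).
\]
We have $|f_0|\le2\mu(t+s)$. By \eqref{eq:approx} and \eqref{eq:moment},
\[
|f_j(x)|\le C^k\delta\sqrt{s_j}\,M\ell^{-\nu}(\ell_j+|x|)^\nu\qquad(j\ge1).
\]

Apply Lemma \ref{lem:heat}(1) to $f_0$ with the exponents $0,\nu'$, and to the other $f_j$ with the exponents $\nu,\nu'$. For every real $i\le\nu'$,
\[
\sum_{j\ge1}\sqrt{s_j}\,\ell_j^{\nu-i}\le\sqrt s\,\ell^{\nu-i}\sum_{j\ge1}2^{-j/4}.
\]
So both the Taylor coefficients of degree less than $\nu'$ and the remainders are summable. We obtain a polynomial $P$ of degree less than $\nu'$ such that $|F-P|$ is bounded by the right side of \eqref{eq:step}.

Suppose $P\ne0$. Its lowest homogeneous part dominates $|x|^{\nu'}$ near $0$ in some open cone with vertex $0$, and so $F$ has no zeros there. But $F=0$ a.e.\ on $G$, and $G$ has density one at $0$. Hence $P=0$. Taking the supremum over $\xi$ proves \eqref{eq:step}.

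\emph{Step 2.} Let $t_1=t+h$ and choose $t_2\in(t_1,T)$. The function $p$ is bounded on $[0,t_2]\times D$. Start from $\nu=0$ and apply Step 1 a total of $\lceil2k\rceil$ times, with $s=\min\{h,(t_2-t_1)/\lceil2k\rceil\}$. This shows that $p(t',x)/|x|^k$ is bounded for $t'\le t_1$. Therefore
\[
M_*=\sup\Big\{p(t_1-\sigma,x)\big(\sqrt{k\sigma}/|x|\big)^k\ \Big|\ 0<\sigma\le h,\ x\in D\setminus\{0\}\Big\}<\infty .
\]

Now apply Step 1 at time $t_1-\sigma$, with $s=\sigma/2$, $\nu=\nu'=k$ and $M=M_*$. Using \eqref{eq:mu} and $\sqrt s\le\rho$, we get
\[
M_*\le C_1^k\big(\mu(t_1)+\delta\rho M_*\big),\qquad C_1=C_1(d)\ge e .
\]
With $C_0=2C_1$ we have $C_1^k\delta\rho\le\frac12$, and so $M_*\le C_0^k\mu(t_1)$. The choice $\sigma=h$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Write $D_\rho=\{x\mid B(x,\rho)\subseteq D\}$. Choose $0<\rho_0\le\min\{1,R/128\}$ with $|D\setminus D_{\rho_0}|<\alpha|D|$. Put $\rho=\min\{r,\rho_0\}$ and $\kappa=1/(eC_0)$. Let $O$ be the union of the balls $B(x_0,\kappa\rho)$ over the density points $x_0$ of $G$ that lie in $D_\rho$.

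We first show that there are $C_2\ge e$ and $\vartheta\in(0,1)$, depending only on $D$ and $\alpha$, such that
\begin{equation}\label{eq:global}
\sup_D|v|\le C_2^{k'}\Big(\sup_O|v|\Big)^\vartheta
\qquad\text{if }v=S(\rho^2/k')f,\quad|f|\le1,\quad k'\ge1 .
\end{equation}

Suppose $r\le\rho_0$. Each $x\in D$ is within $3\rho$ of a point $x'\in D_{3\rho}$. Since $2\rho>r(G)$, the ball $B(x',2\rho)$ contains a density point $x_0$ of $G$. Then $x_0\in D_\rho$ and $|x-x_0|<5\rho$. Lemma \ref{lem:heat}(2), centered at $x_0$, gives \eqref{eq:global}.

Suppose $r>\rho_0$. Then $D_\rho$ contains a density point $x_0$ of $G$, by the choice of $\rho_0$. Complete $x_0$ to a maximal $\rho$-separated subset $\{x_i\}$ of $D_\rho$. Its cardinality is bounded in terms of $D$ and $\alpha$. The balls $B(x_i,3\rho)$ cover the connected set $D$, so each $x_i$ is joined to $x_0$ by a chain of these points with steps shorter than $6\rho$. Applying Lemma \ref{lem:heat}(2) along the chains gives \eqref{eq:global}.

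Now put
\[
L=\log\frac1{r\delta},\qquad k=\frac L{\log C_0},\qquad k'=\frac{\vartheta k}{2\log C_2}\le k,\qquad h=\frac{\rho^2}{k'}.
\]
Then $\delta\rho\le C_0^{-k}\le e^{-k}$. For small $\delta_0$ we also have $k'\ge1$ and $h\le\min\{\gamma^{-2},T/2\}$.

Let $z$ be invisible and $t+h<T$. Lemma \ref{lem:vanish}, whose time step $\rho^2/k$ is at most $h$, and \eqref{eq:mu} give
\[
p(t,x)\le e^{1-k}\mu(t+h)\qquad(x\in O).
\]
With $\xi$ and $\langle\cdot\rangle$ as in the preceding proof, let $F=\E[\xi z(t)]$ and $v=S(h)\langle z(t+h)\rangle$. We have $|\langle z(t+h)\rangle|\le2\mu(t+h)$, and \eqref{eq:approx} gives
\[
|F-v|\le C\delta\sqrt h\,\mu(t+h)\le Ce^{-k}\mu(t+h)\quad\text{on }D .
\]
Hence $|v|\le Ce^{-k}\mu(t+h)$ on $O$. By \eqref{eq:global}, $\sup_D|v|\le Ce^{-\vartheta k/2}\mu(t+h)$, and so $F$ satisfies a bound of the same form. Taking the supremum over $\xi$ and decreasing $\delta_0$, we obtain
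\[
\mu(t)\le e^{-\vartheta k/4}\mu(t+h).
\]

Iterate this $\lfloor T/2h\rfloor\ge T/4h$ times, starting at $t=0$, and then use \eqref{eq:mu}. The result is
\[
\|z(0)\|^2\le|D|\,e^{2\gamma^2T}(2\pi T)^{-d/2}\exp\Big(-\frac{\vartheta kk'T}{8\rho^2}\Big)\E\|\eta\|^2 .
\]
Here $kk'$ is a constant multiple of $L^2$, and $\rho\le\min\{1,r\}$. For small $\delta_0$, half of the exponent absorbs the prefactor. Thus $\|z(0)\|^2\le e^{-cT\Lambda(r,\delta)}\E\|\eta\|^2$, and \eqref{eq:duality} finishes the proof.
\end{proof}

\section{A worst-case noise coefficient}\label{sec:3}

We construct solutions of \eqref{eq:dual} that are supported in a given ball and grow no faster than the rate found in Section \ref{sec:2}, up to a constant factor. As in classical counterexamples to unique continuation \cite{Pl61}, the error of an approximate solution is absorbed into a lower order term. Here that term is $bZ$, and $Z$ will be a random multiple of a fixed profile $\psi_0$. We therefore need an approximate solution whose error is small compared with its own initial value.

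\begin{lemma}\label{lem:bump}
Let $B=B(0,1)$. There is an absolute constant $c_1>0$ such that for every $L\ge1$ there is $\psi\in C^\infty([0,\infty)\times\R^d)$, supported in $[0,1]\times\overline B$, with the following properties.
\begin{enumerate}
\item[(1)] We have $0\le\psi\le1$. The function $\psi_0=\psi(0,\cdot)$ is positive in $B$, and $\int\psi_0\ge e^{-CL}$ with $C=C(d)$.
\item[(2)] The function $g=(\partial_t\psi+\Delta\psi)/\psi_0$, extended by zero outside $B$, is smooth. For every integer $q\ge0$,
\[
\|g(t,\cdot)\|_{C^q}\le C(d,q)\,e^{L^2t-c_1L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta=10^{-4}$ and, for $x\in B$,
\[
\varrho(x)=1-|x|^2,\qquad\lambda(x)=L/\varrho(x),\qquad H(x)=\beta\varrho(x)^3/L .
\]
An omitted argument is $x$. We write $A\lesssim A'$ for $A\le C\lambda^CA'$, where $C$ depends only on $d$ and on the number of derivatives involved. Thus $1/\varrho\lesssim1$ and $1/H\lesssim1$.

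Choose cutoffs with values in $[0,1]$: a function $\zeta\in C_c^\infty(1,2)$ equal to $1$ on $[\frac43,\frac53]$, and a function $\chi\in C_c^\infty(B(0,\frac14))$ equal to $1$ on $B(0,\frac18)$. Set $F(s,\xi)=e^{-\lambda(\xi)}\zeta(s/H(\xi))$ and
\begin{equation}\label{eq:psi}
\psi(t,x)=\int_t^\infty\!\!\int_B\chi\Big(\frac{x-\xi}{\varrho(x)}\Big)K_{s-t}(x-\xi)F(s,\xi)\,d\xi\,ds\qquad(x\in B).
\end{equation}
On the support of the integrand, $\varrho/2\le\varrho(\xi)\le3\varrho/2$, and hence $H/8\le s\le7H$. So $0\le\psi\le1$, and $\psi=0$ for $t\ge1$. Taking $s-t$ and $x-\xi$ as variables of integration shows that $\psi$ is smooth, and that it and its derivatives are $\lesssim e^{-2\lambda/3}$. Its extension by zero is therefore smooth.

\emph{The error.} We have
\[
\partial_t\psi+\Delta\psi=-F+\mathcal R,
\]
where $\mathcal R$ collects the terms in which an $x$-derivative falls on the cutoff. In those terms $|x-\xi|\ge\varrho/8$, so
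\[
\frac{|x-\xi|^2}{4(s-t)}\ge\frac{\varrho^2}{256(s-t)}\ge\frac{\lambda}{1792\beta}\ge5\lambda .
\]
Half of this exponent absorbs the negative powers of $s-t$. Hence, for derivatives $\partial^j$ of any order $j\ge0$,
\begin{equation}\label{eq:err}
|\partial^j\mathcal R|\lesssim e^{-2\lambda},\qquad|\partial^jF(t,x)|\lesssim e^{-\lambda}\mathbf 1_{\{t\ge H\}}.
\end{equation}

\emph{A lower bound for $\psi_0$.} Let
\[
\Phi(\xi)=\lambda(\xi)+\frac{|x-\xi|^2}{4H(\xi)},\qquad\xi_*=(1-\beta\varrho)x .
\]
Since $\varrho(\xi_*)\ge\varrho(1+\beta|x|^2)$, we have
\[
\Phi(\xi_*)\le\frac\lambda{1+\beta|x|^2}+\frac{\beta\lambda|x|^2}4\le\lambda-\frac{\beta\lambda|x|^2}2 .
\]
On the ball $|\xi-\xi_*|\le\varrho/(16\lambda)$, the cutoff in \eqref{eq:psi} equals $1$ and $|\nabla\Phi|\le C\lambda/\varrho$. So $\Phi\le\Phi(\xi_*)+C$ there. Restricting \eqref{eq:psi} to this ball and to $\frac43H(\xi)\le s\le\frac53H(\xi)$ gives
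\begin{equation}\label{eq:gain}
e^{-\lambda+\beta\lambda|x|^2/2}\lesssim\psi_0(x).
\end{equation}
This completes the proof of (1).

\emph{The quotient.} Differentiate \eqref{eq:psi} in $x$ at $t=0$. Since $s\ge H/8$, a derivative of $K_s$ is $\lesssim K_s$. The terms containing a derivative of the cutoff are $\lesssim e^{-2\lambda}\lesssim\psi_0$. Thus $|\partial^j\psi_0|\lesssim\psi_0$, and so $|\partial^j(1/\psi_0)|\lesssim1/\psi_0$. Together with \eqref{eq:err} and \eqref{eq:gain}, this gives
\[
|\partial^jg|\lesssim e^{-\lambda}+e^{-\beta\lambda|x|^2/2}\mathbf 1_{\{t\ge H\}}.
\]
If $|x|^2\ge\frac12$, the right side is at most $2e^{-\beta\lambda/4}$. If $|x|^2\le\frac12$ and $t\ge H$, then $L^2t\ge\beta L/8\ge\beta\lambda/16$. In all cases
\[
|\partial^jg|\le C(d,j)\,e^{L^2t-\beta\lambda/20}.
\]
Since $\lambda\ge L$ and $\lambda\to\infty$ at $\partial B$, assertion (2) follows with $c_1=\beta/20$.
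\end{proof}

The coefficient $b_*$ will switch among countably many spatial profiles. The next lemma supplies the times at which each profile is used.

\begin{lemma}\label{lem:sets}
Let $\pi_i,\tau_i>0$ for $i\ge1$, with $\sum_i\pi_i\le\frac12$. There are disjoint Borel sets $E_i\subset[0,\infty)$ such that $|E_i\cap I|\ge\pi_i|I|/8$ for every interval $I\subset[0,\infty)$ of length $\tau_i$.
\end{lemma}

\begin{proof}
Choose positive integers $n_i,N_i$ with $\pi_i/2<2^{-n_i}\le\pi_i$, $2^{-N_i}\le\tau_i/4$ and $N_{i+1}\ge N_i+n_i$. Let $A_i$ be the set of $t$ whose binary digits in the places $N_i+1,\dots,N_i+n_i$ after the point all vanish. Put $E_i=A_i\setminus\bigcup_{j>i}A_j$.

By independence of the digits, $E_i$ occupies the fraction
\[
2^{-n_i}\prod_{j>i}(1-2^{-n_j})\ge\pi_i/4
\]
of each dyadic interval of length $2^{-N_i}$. Those contained in $I$ fill at least half of $I$.
\end{proof}

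Consider the countable family of triples $\iota=(\rho,x_1,L)$ with
\[
\rho\in\{1,\tfrac12,\tfrac14,\dots\},\qquad x_1\in\frac\rho{\sqrt d}\mathbb Z^d,\qquad B_\iota:=B(x_1,\rho)\subseteq D,\qquad L\in\{1,2,\dots\}.
\]
For a given triple, put $\omega=L^2/\rho^2$. From now on $\psi$ denotes the rescaled function $\psi(t/\rho^2,(x-x_1)/\rho)$, and $\psi_0$ and $g$ are defined from it as before. Then
\begin{equation}\label{eq:scaled}
\int\psi_0\ge\rho^de^{-CL},\qquad\|g(t)\|_{C^q}\le C\rho^{-2-q}e^{\omega t-c_1L}.
\end{equation}

We now correct $\psi$ so that its error is exactly a scalar multiple of $b_*\psi_0$ at almost every time. A single step of the correction is the chattering approximation of relaxed control theory \cite{Wa72}. We iterate it on disjoint sets of times.

\begin{lemma}\label{lem:coef}
There is a function $b_*$ with the regularity and bound stated in Theorem \ref{thm:main}, and a constant $C=C(D,m)$, such that the following holds. For every triple $\iota$ there are Borel maps $\sigma(t,s)\in\R$ and $\Psi(t,s)\in H_0^2(B_\iota)$, defined for $0\le s\le t$, such that $\Psi$ is bounded in $H^2$, $\|\Psi(t,s)\|\le C$, and
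\begin{gather}
\Psi(t,s)=\psi_0-\int_s^t\big(\Delta\Psi(t',s)+\sigma(t',s)b_*(t')\psi_0\big)dt',\label{eq:Psi}\\
\Sigma^2:=\sup_{s\ge0}\int_s^\infty e^{-4\omega(t-s)}\sigma(t,s)^2dt\le C\rho^{-C}e^{-2c_1L}.\label{eq:Sigma}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: profiles and time scales.} Fix $\iota$. Let $q=m+2d$ and $\cH=H_0^q(B_\iota)$. Choose an orthonormal basis $\{e_i\}\subset C_c^\infty(B_\iota)$ of $\cH$. On a unit ball, the embedding $H_0^q\to H_0^{m+d}$ is Hilbert--Schmidt, and $H_0^{m+d}$ embeds in $C^m$. Since $B_\iota$ lies in a unit ball,
\[
\sum_i\|e_i\|^2_{C^m}\le C_3=C_3(d,m).
\]
The operator $\cL v=\psi_0^{-1}\Delta(\psi_0v)$ maps $C_c^\infty(B_\iota)$ into itself.

Put $\kappa_n=2^{-n-2}e^{-c_1L}$, and let $\cK_1=\{g(t)\mid t\ge0\}$, a compact subset of $\cH$. Suppose that a compact set $\cK_n\subset\cH$ is given, and let $R_n=\max_{v\in\cK_n}\|v\|_\cH$. Choose $J_n$ so that the orthogonal projection $P_n$ onto the span of $e_1,\dots,e_{J_n}$ satisfies $\|v-P_nv\|_\cH\le\kappa_n$ on $\cK_n$. Then choose $0<\tau_n\le1/\omega$ so small that
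\[
\|v\|_\cH+\|\cL v\|_\cH\le\kappa_n\quad\text{on}\quad\cV_n=\Big\{\sum_{i\le J_n}\theta_ie_i\ \Big|\ |\theta_i|\le2R_n\tau_n\Big\}.
\]
This is possible because the span is finite dimensional. Set $\cK_{n+1}=(1-P_n)\cK_n+\cL\cV_n$. This set is compact, and
\begin{equation}\label{eq:Rn}
R_n\le2^{-n}e^{-c_1L}\qquad(n\ge2).
\end{equation}

\emph{Step 2: definition of $b_*$.} For each $\rho$ there are $O(\rho^{-d})$ possible centers. So the weights $\varpi_\iota=c_D\rho^{d+1}L^{-2}$ have sum at most $\frac12$ if $c_D>0$ is small. Apply Lemma \ref{lem:sets} to all labels $(\iota,n,i)$ with $i\le J_n$, using the lengths $\tau_n$ and the weights
\[
\pi_{\iota,n,i}=\varpi_\iota2^{-n}\|e_i\|_{C^m}^2/C_3 .
\]
Here $J_n$, $\tau_n$ and $e_i$ are those belonging to $\iota$. Define $b_*(t)=e_i/\|e_i\|_{C^m}$ for $t\in E_{\iota,n,i}$, and $b_*(t)=0$ at all other times.

\emph{Step 3: the corrections.} Fix $\iota$ and $s$, and put $g_1(t)=g(t-s)$. Suppose that a Borel map $g_n:[s,\infty)\to\cK_n$ is given. Divide $[s,\infty)$ into consecutive intervals $I$ of length $\tau_n$. For $i\le J_n$, set
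\[
\sigma_n(t)=-\frac{\|e_i\|_{C^m}}{|I\cap E_{\iota,n,i}|}\int_I(g_n(t'),e_i)_\cH\,dt'\qquad(t\in I\cap E_{\iota,n,i}),
\]
and put $\sigma_n=0$ elsewhere. Then $P_ng_n+\sigma_nb_*$ has integral zero over each $I$. The absolute value of each of its coordinates has integral at most $2R_n\tau_n$ over $I$. Hence
\[
v_n(t):=-\int_s^t(P_ng_n+\sigma_nb_*)\,dt'\in\cV_n,\qquad g_{n+1}:=(1-P_n)g_n+\cL v_n\in\cK_{n+1}.
\]
By construction,
\begin{equation}\label{eq:tele}
(\partial_t+\Delta)(\psi_0v_n)=\psi_0(g_{n+1}-g_n-\sigma_nb_*).
\end{equation}
The Cauchy--Schwarz inequality, Lemma \ref{lem:sets} and Bessel's inequality give
\begin{equation}\label{eq:cost}
\int_I\sigma_n^2\,dt\le\frac{8C_32^n}{\varpi_\iota}\int_I\|g_n\|_\cH^2\,dt .
\end{equation}

Define
\[
\sigma(t,s)=\sum_n\sigma_n(t),\qquad\Psi(t,s)=\psi(t-s)+\psi_0\sum_nv_n(t).
\]
All the formulas above are jointly Borel in $(t,s)$. The $\sigma_n$ are nonzero on disjoint sets, and $\omega\tau_n\le1$. So \eqref{eq:scaled}, \eqref{eq:Rn} and \eqref{eq:cost} yield
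\[
\Sigma^2\le\frac{C}{\varpi_\iota\omega}\Big(\rho^{-4-2q}+\sum_{n\ge2}2^{-n}\Big)e^{-2c_1L}.
\]
Since $\varpi_\iota\omega=c_D\rho^{d-1}$, this proves \eqref{eq:Sigma}.

Since $\|v_n\|_\cH\le\kappa_n$ and $q\ge2$, the series for $\Psi$ converges uniformly in $H_0^2(B_\iota)$. Moreover $\|\Psi\|\le C$, because $0\le\psi\le1$. Finally, sum \eqref{eq:tele} over $n\le N$, add the identity $(\partial_t+\Delta)\psi(t-s)=\psi_0g_1$, and integrate in time. As $N\to\infty$, we have $g_{N+1}\to0$ uniformly and $\sum_{n\le N}\sigma_n\to\sigma(\cdot,s)$ locally in $L^2$. This gives \eqref{eq:Psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Let $B(x_*,r)$ be the hole. Let $\rho$ be the largest power of $2$ not exceeding $\min\{1,r/2\}$, and choose $x_1\in(\rho/\sqrt d)\mathbb Z^d$ with $|x_1-x_*|\le\rho/2$. Then $B(x_1,\rho)$ lies in the hole, and $\rho\ge cr$ with $c=c(D)$.

Both $1/\rho$ and $1/\delta$ are at most $C/(r\delta)$, and we may assume $\delta_0\le1/e$. By \eqref{eq:Sigma}, there is $C_4=C_4(D,m)\ge1$ such that the triple with
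\[
L=\Big\lceil C_4\log\frac1{r\delta}\Big\rceil
\]
satisfies $\Sigma\le\delta/4$. For this triple $\omega\le C\Lambda(r,\delta)$. Also $\omega\ge L^2\ge\gamma^2$ if $\delta_0$ is small.

Recall that $dw^a=dw-a\,dt$. For a deterministic kernel $\theta$, scalar or Hilbert space valued, and a scalar progressively measurable $X$, It\^o's isometry and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:iso}
\E\Big|\int_0^t\theta(s)X(s)\,dw^a(s)\Big|^2\le4\int_0^te^{\omega(t-s)}|\theta(s)|^2\,\E X(s)^2\,ds .
\end{equation}
Consider the Volterra equation
\begin{equation}\label{eq:volterra}
\delta X(t)=\sigma(t,0)+\int_0^t\sigma(t,s)X(s)\,dw^a(s)
\end{equation}
in $L^2_\cF(0,T;\R)$, with the norm $\|X\|_\omega^2=\E\int_0^Te^{-5\omega t}X(t)^2dt$. By \eqref{eq:iso} and Fubini's theorem, the integral operator has norm at most $2\Sigma\le\delta/2$. Also $\|\sigma(\cdot,0)\|_\omega\le\delta/4$. Hence \eqref{eq:volterra} has a solution with $\|X\|_\omega\le\frac12$.

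Set
\[
z(t)=\Psi(t,0)+\int_0^t\Psi(t,s)X(s)\,dw^a(s),\qquad Z(t)=X(t)\psi_0 .
\]
Then $z\in L^2_\cF(0,T;H_0^2(B_\iota))$. Insert \eqref{eq:Psi} and exchange the integrals. The stochastic Fubini theorem applies because of \eqref{eq:Sigma} and the $H^2$ bound on $\Psi$. Using \eqref{eq:volterra}, we find
\[
z(t)=\psi_0+\int_0^tZ\,dw^a-\int_0^t\big(\Delta z+\delta b_*Z\big)\,dt' .
\]
So $(z,Z)$ solves \eqref{eq:dual} with $b=\delta b_*$. It is invisible, being supported in the hole, and $z(0)=\psi_0$. By \eqref{eq:iso}, $\E\|z(T)\|^2\le Ce^{5\omega T}$.

It now follows from \eqref{eq:duality} and \eqref{eq:scaled} that
\[
\e_*(G,\delta b_*,y_0)\ge\frac{(y_0,\psi_0)^2}{\E\|z(T)\|^2}\ge c\rho^{2d}e^{-2CL}e^{-5\omega T}\ge e^{-C'L-5\omega T}.
\]
For small $\delta_0$ we have $C'L\le L^2T\le\omega T$, which proves (2).

For \eqref{eq:law}, take $r=r(G)$. The upper bound is (1). For the lower bound, apply (2) to $y_0\equiv1$ and use that $\e_*$ is homogeneous of degree two in $y_0$. The resulting factor $|D|^{-1}$ is absorbed by increasing $C$ and decreasing $\delta_0$.
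\end{proof}

\begin{remark}
The process $Z$ is also supported in the hole. Therefore the lower bound persists if a second control $\chi_Gv\,dw$, with $v\in L^2_\cF(0,T;L^2(D))$, is added to \eqref{eq:main}.
\end{remark}

\section{The value of the actuator location problem}\label{sec:4}

By Theorem \ref{thm:main}, it remains to find how small the holes of $n$ cubes can be made.

\begin{proof}[Proof of Theorem \ref{thm:main2}]
If $r$ is a fixed positive multiple of $n^{-1/d}$ and $n$ is large, then $r\delta\le\delta_0$, and $\Lambda(r,\delta)$ is comparable to $n^{2/d}\log^2(n/\delta)$, uniformly in $0<\delta\le1$. The middle inequality of the theorem holds because $\delta b_*\in\cN_\delta$.

For the upper bound, take a cubic grid of side $s=(|D|/n)^{1/d}$. At most $n$ of its cubes lie in $D$, and for large $n$ their total volume exceeds $\alpha|D|$. Shrink them about their centers by a common factor so that the total volume becomes $\alpha|D|$. Let $G\in\cW_n$ be their union. Every ball of radius greater than $\sqrt d\,s$ contains a grid cube, so $r(G)\le\sqrt d\,s$. Apply Theorem \ref{thm:main}(1) with $r=\sqrt d\,s$. The factor $\|y_0\|^2$ is absorbed for large $n$.

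For the lower bound, choose $\beta>0$, a compact subset $A$ of the open set $O=\{x\in D\mid|y_0(x)|>\beta\}$, and $\theta>0$ such that
\[
(1+\theta)^d\alpha|D|<|A| .
\]
Let $G\in\cW_n$. The $r$-neighborhood of a cube of side $s$ lies in a cube of side
\[
s+2r\le\max\{(1+\theta)s,\ 2r(1+1/\theta)\}.
\]
So the $r$-neighborhood of $G$ has measure at most
\[
(1+\theta)^d\alpha|D|+n\big(2r(1+1/\theta)\big)^d .
\]
This is less than $|A|$ for $r=c'n^{-1/d}$, with $c'>0$ independent of $G$ and $n$. Hence some ball $B(x_*,r)$ with $x_*\in A$ is disjoint from $G$.

For large $n$ this ball lies in $O$, and by continuity one of the functions $\pm y_0/\beta$ is at least $1$ on it. Theorem \ref{thm:main}(2) gives
\[
\e_*(G,\delta b_*,y_0)\ge\beta^2e^{-CT\Lambda(r,\delta)}.
\]
The factor $\beta^2$ is absorbed for large $n$.
\end{proof}

\begin{remark}
The threshold $\alpha|D|$ in the assumption on $y_0$ cannot be lowered. Suppose that $y_0$ has compact support in $D$ of measure less than $\alpha|D|$. For large $n$, some $G\in\cW_n$ contains this support. The controls $u=-h^{-1}\mathbf 1_{(0,h)}(t)\,y_0$ then give $\E\|y(h)\|^2\to0$ as $h\to0$. Hence $\e_*(G,b,y_0)=0$ for every $b\in\cN_\delta$.
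\end{remark}

\end{document}
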